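\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{No Dimensional Sampling Coresets of Optimal Size for Every Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random samples are needed, independently of the dimension, to form an
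$\eps$-coreset for linear classification with regularizer $\|w\|^2/k$. The answer holds for every
non-negative loss and is tight up to absolute constant factors in the size and the accuracy. It has
the form $(\Lambda+S\log\frac1\delta)/\eps^2$, where $\delta$ is the failure probability and
$\Lambda$ and $S$ are explicit suprema over pairs of real numbers. Earlier work gave bounds of order
$k^3$, then $k^2$, and $k\,\mathrm{polylog}(k/\eps)$ under a derivative condition. Our formula gives
exactly $k$ for the logistic and sigmoid losses and $k\log k$ for the squared hinge, and it shows
that every exponent between $1$ and $2$ occurs. The main tool is a Rademacher complexity bound
without logarithmic factors, proved by decomposing a random vector into subgaussian pieces at all
scales at once.
\end{abstract}

\section{Introduction}

A coreset replaces a large data set by a small weighted subset on which every model has nearly the
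same loss. The simplest way to build one is to sample. If the points are drawn iid from the data
distribution, then a bound on the coreset size is also a sample complexity bound with relative error.

To be precise, let $P$ be a probability measure on a separable real Hilbert space $H$, such as
$\R^d$ or the feature space of a kernel. Labels are absorbed into the points. For a Borel function
$\phi\colon\R\to[0,\infty)$ and $k>0$, put
$\ell_{\phi,k}(x,w)=\phi(\ip xw)+\|w\|^2/k$. Points $x_1,\dots,x_m$ from the support of $P$, with
weights $\nu_i\ge0$, form an \emph{$\eps$-coreset} if
\[
\Big|\int\ell_{\phi,k}(x,w)\,dP(x)-\sum_{i=1}^m\nu_i\,\ell_{\phi,k}(x_i,w)\Big|
\le\eps\int\ell_{\phi,k}(x,w)\,dP(x)\qquad\text{for all }w\in H.
\]

Without the regularizer, small coresets need not exist \cite{MSSW18}. With it, the first bounds
depended on the dimension \cite{SPMIC20,TJF22}. Alishahi and Phillips \cite{AP24} removed this
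dependence. Their theorem applies to monotone Lipschitz losses and data with a bounded second moment,
and gives size $O(k^3/\eps^2)$ for the standard losses. Alishahi, Munteanu, Omlor and Phillips
\cite{AMOP26} improved this to $O(k^2/\eps^2)$ for Lipschitz losses with $\phi(0)>0$, which is tight
for the hinge loss. If such a loss is also monotone or convex and $|\phi'|\le\phi$, they obtained
$k/\eps^2$ up to polylogarithmic factors. This leaves the logarithms undetermined. It also leaves
open what a given loss costs when it fails the derivative condition or is not Lipschitz.

We use the following examples:
\begin{itemize}\setlength\itemsep{0em}
\item the \emph{logistic} loss $\log(1+e^{-t})$ and the \emph{sigmoid} loss $1/(1+e^t)$;
\item the \emph{power hinge} $\phi_p(t)=\max(0,1-t)^p$ for $1\le p\le2$;
\item its Lipschitz version $\bar\phi_p$, equal to $\phi_p(t)$ for $t\ge0$ and to $1-pt$ for $t<0$.
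Thus $\bar\phi_1$ is the hinge and $\bar\phi_2$ is the Huberized hinge.
\end{itemize}

\paragraph{Main Results.}
\begin{itemize}\setlength\itemsep{0em}
\item We characterize the no dimensional sample complexity of \emph{every} loss, jointly in $k$,
$\eps$ and the failure probability (Theorem~\ref{thm:main}). No monotonicity, convexity or
continuity is assumed. Table~\ref{tab:compare} compares special cases with the best earlier bounds.
\item The upper bound extends to the setting of \cite{AP24}, where the loss is Lipschitz and only
$\E\|x\|^2$ is bounded (Theorem~\ref{thm:unbounded}).
\item Importance sampling cannot beat the bound in the worst case. An arbitrary choice of points and
weights saves at most one logarithm, and only a constant factor for the logistic and sigmoid losses
and for $\phi_p$ with $p<2$ (Theorem~\ref{thm:any}).
\item The upper bounds come from a new Rademacher complexity inequality (Theorem~\ref{thm:rad}).
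\end{itemize}

\begin{table}[ht]
\centering
\caption{Number of iid samples, multiplied by $\eps^2$, for data in the unit ball and constant
failure probability.}\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
loss & upper bound \cite{AMOP26} & lower bound \cite{AMOP26} & this paper\\
\midrule
logistic & $k\log^3(k/\eps)\log\log k$ & $k/\log k$ & $\Theta(k)$\\
sigmoid & $k\log^3(k/\eps)\log\log k$ & $k/\log^3k$ & $\Theta(k)$\\
hinge & $k^2$ & $k^2$ & $\Theta(k^2)$\\
$\bar\phi_p$, $1<p<2$ & $k^2$ & -- & $\Theta(k^{2/p})$\\
Huberized hinge & $k^2$ & -- & $\Theta(k\log k)$\\
any loss, small $\eps$ & -- & -- & $\Theta(\Lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

The closed unit ball is $\BB$, and logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an
absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a probability measure $Q$ we
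write $Q\psi=\int\psi\,dQ$, and $Q_m$ is the empirical measure of $m$ iid draws from $Q$. The vector
$\sigma$ is uniform on $\{-1,1\}^m$. We need three known facts.

\paragraph{Mutual information.}
Let $G$ be a random variable and let $b=b(G)\in\R^m$ be bounded. Then
\begin{equation}\label{eq:info}
\E\ip\sigma b\le\sqrt{2I(\sigma;G)\,\E\|b\|^2}.
\end{equation}
This is the argument of \cite{RZ16,XR17}: the Donsker--Varadhan inequality gives
$\lambda\E\ip\sigma b-\frac{\lambda^2}2\E\|b\|^2\le I(\sigma;G)$, and one optimizes $\lambda$. We
also use $I(\sigma;G)\le\E\,\mathrm{KL}(\mathrm{law}(G\mid\sigma)\,\|\,\pi)$, valid for every fixed
law $\pi$.

\paragraph{Talagrand's inequality \cite{Bou02}.}
For a countable class of functions with $0\le\psi\le b$ and $Q\psi^2\le v$, put
$\Xi=\sup_\psi|Q_m\psi-Q\psi|$. With probability at least $1-\delta$,
\begin{equation}\label{eq:tal}
\Xi\le2\E\Xi+\sqrt{2v\log(1/\delta)/m}+2b\log(1/\delta)/m.
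\end{equation}

\paragraph{Reverse Chernoff bound \cite{KY15}.}
Let $X\sim\mathrm{Bin}(m,p)$ with $p\le\frac12$, let $\mu=mp$, and let $0<\lambda\le\frac12$. If
$\lambda^2\mu\ge3$, then $\Pr(X\le(1-\lambda)\mu)\ge e^{-9\lambda^2\mu}$. Consequently, for every
$\mu$,
\begin{equation}\label{eq:rev}
\Pr\big(X\le(1-\lambda)\mu\big)\ge e^{-27-9\lambda^2\mu}.
\end{equation}
Indeed, if $\mu<12$ then $\Pr(X=0)\ge e^{-2\mu}\ge e^{-24}$. If $\mu\ge12$ and $\lambda^2\mu<3$,
increase $\lambda$ to $\sqrt{3/\mu}$.

\subsection{Our Contributions}

We begin with the Rademacher bound. It concerns functions that cannot fall from a value $a$ much
faster than a Gaussian density of variance $a$ does.

\begin{definition}
A function $f\colon\R\to(0,1]$ is \emph{gentle} if it is constant on $(-\infty,-1]$ and on
$[1,\infty)$, and for all $s,t$,
\[
\text{(A)}\quad|\sqrt{f(s)}-\sqrt{f(t)}|\le|s-t|,
\qquad\qquad
\text{(B)}\quad f(s)\,e^{-(s-t)^2/f(s)}\le4f(t).
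\]
A set $\cK$ of tuples $(f_x)_{x\in\cX}$ of gentle functions is \emph{thin} if, for each integer
$j\ge0$, it can be split into at most $\exp(7\cdot8^j)$ parts so that any $f,f'$ in the same part
satisfy $\sup_{x,t}|\sqrt{f_x(t)}-\sqrt{f'_x(t)}|\le8^{-j}$.
\end{definition}

A single tuple is thin. So is the \emph{diagonal family} of all tuples whose entries are one common
gentle function (Lemma~\ref{lem:diag}).

\begin{theorem}\label{thm:rad}
Let $z_1,\dots,z_m\in\BB$ and let $\cK$ be a thin set of $m$-tuples. For every non-empty set $\cT$ of
vectors of the form $\big(f_i(\ip u{z_i})\big)_{i\le m}$ with $u\in\BB$ and $f\in\cK$,
\[
\E\sup_{a\in\cT}|\ip\sigma a|\lesssim\sup_{a\in\cT}\|a\|_1^{1/2}.
\]
\end{theorem}

For a single tuple, the contraction lemma used in \cite{AP24} gives $\sqrt m$ on the right.
Theorem~\ref{thm:rad} replaces the number of points by their total loss.

\paragraph{Parameters of a loss.}
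The sample size is governed by comparisons of $\phi$ at two points.

\begin{definition}
A \emph{pair} is $(s,t)\in\R^2$ with $\phi(s)>\phi(t)$. For a pair put
\[
n(s,t)=\frac{k(\phi(s)-\phi(t))}{(s-t)^2},\qquad
\rho(s,t)=\frac{k\phi(s)+s^2+t^2}{k\phi(t)+s^2+t^2}.
\]
For $\gamma\ge0$ define the following suprema over pairs:
\[
S=\sup\rho,\qquad
\Lambda_\gamma=\sup_{\rho\ge1+\gamma}n\log\rho,\qquad
\Gamma_\gamma=\sup_{\rho\ge1+\gamma}n\,(1-1/\rho).
\]
Empty suprema are $1$, $0$ and $0$, respectively. Write $\Lambda=\Lambda_0$.
\end{definition}

Throughout, $\Phi=k\phi$, and for a pair we abbreviate
\[
D=\Phi(s)-\Phi(t),\qquad B=\Phi(t)+s^2+t^2,\qquad h=|s-t|.
\]
Thus $n=D/h^2$ and $\rho=1+D/B$. Since $h^2\le2B$,
\begin{equation}\label{eq:basic}
n\ge\tfrac12(\rho-1),\qquad\text{and hence}\qquad
\Lambda_{1/2}\ge\tfrac14S\log S\quad\text{if }S\ge2.
\end{equation}
The inequalities $1-1/\rho\le\log\rho\le(1-1/\rho)(1+\log\rho)$ give
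\begin{equation}\label{eq:gap}
\Gamma_\gamma\le\Lambda_\gamma\le(1+\log S)\,\Gamma_\gamma.
\end{equation}
The condition $S\ge2$ holds for all large $k$ whenever $\phi\not\equiv0$ and $\inf\phi=0$.

\paragraph{From samples to coresets.}
From now on $0<\eps\le1/256$ and $0<\delta\le1/2$, and $c,C>0$ are absolute constants. Let $m^*$ be
the least $m$ such that, for every $H$ and every $P$ on its unit ball, $m$ iid points from $P$ with
weights $1/m$ form an $\eps$-coreset with probability at least $1-\delta$. If there is no such $m$,
let $m^*=\infty$. The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $\phi\colon\R\to[0,\infty)$ be any Borel function and let $k>0$.
\begin{enumerate}
\item[(a)] If $P$ is supported on $\BB$ and
$m\ge C\eps^{-2}\big(\Lambda_{\eps/40}+S\log\frac1\delta\big)$, then $m$ iid points from $P$ with
weights $1/m$ form an $\eps$-coreset with probability at least $1-\delta$. The same event works for
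all $(\phi',k')$ whose parameters $\Lambda_{\eps/40}$ and $S$ are no larger.
\item[(b)] If $S\ge2$, then $m^*\ge c\,\eps^{-2}\big(\Lambda_{128\eps}+S\log\frac1\delta\big)$. This
remains true if one may sample from any distribution $Q$, chosen with knowledge of $P$, with weights
$\frac1m\frac{dP}{dQ}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:convex}
Let $S\ge2$ and $\Lambda<\infty$. Then
\[
m^*\asymp\frac{\Lambda+S\log(1/\delta)}{\eps^2}
\]
for all $\eps$ below a threshold depending on $\phi$ and $k$. If $\phi$ is convex, this holds for all
$\eps\le1/256$.
\end{corollary}

Next we allow unbounded data. A bound $\E\|x\|^2\le E_1^2$, as in \cite{AP24}, reduces to $E_1=1$
by rescaling and replacing $k$ with $kE_1^2$.

\begin{theorem}\label{thm:unbounded}
Let $\phi\ge0$ be $L$-Lipschitz with $\phi(0)>0$, and put $\kappa=kL^2/\phi(0)$. Suppose that
$\int\|x\|^2dP\le1$. Let $\omega(x)=\max(1,\|x\|^2)$, $Z=P\omega$ and $dQ=\omega\,dP/Z$. If
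\[
m\ge C\eps^{-2}\Big(\Lambda_{\eps/40}+S\log\tfrac1\delta+\log(1+\kappa)\Big),
\]
then $m$ iid points $x_i$ from $Q$ with weights $Z/(m\,\omega(x_i))$ form an $\eps$-coreset with
probability at least $1-\delta$. Moreover, $\Lambda\le4\kappa(1+\kappa)$ and $S\lesssim1+\kappa$.
\end{theorem}

The last theorem applies to coresets built by any method.

\begin{theorem}\label{thm:any}
For every pair with $\rho\ge1+128\eps$ there is a uniform distribution on finitely many unit vectors
all of whose $\eps$-coresets have at least $n(1-1/\rho)/(2048\eps^2)$ points. Hence the worst-case
size of a smallest $\eps$-coreset is at least $\Gamma_{128\eps}/(2048\eps^2)$.
\end{theorem}

\paragraph{Particular losses.}
Table~\ref{tab:par} evaluates the parameters. For example, the logistic loss has
$m^*\asymp\eps^{-2}\big(k+\frac k{\log k}\log\frac1\delta\big)$. For the Lipschitz losses in the
table, the term $\log(1+\kappa)$ in Theorem~\ref{thm:unbounded} is of lower order, so unbounded data
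need no more samples than bounded data, up to a constant factor.

\begin{table}[ht]
\centering
\caption{Orders of the parameters for large $k$, uniformly in $0\le\gamma\le\frac12$. Constants in
the third row depend on $p$.}\label{tab:par}
\medskip
\begin{tabular}{lccc}
\toprule
loss & $\Lambda_\gamma$ & $S$ & $\Gamma_\gamma$\\
\midrule
logistic & $k$ & $k/\log k$ & $k$\\
sigmoid & $k$ & $k/\log^2k$ & $k$\\
$\phi_p,\ \bar\phi_p$ with $1\le p<2$ & $k^{2/p}$ & $k$ & $k^{2/p}$\\
$\phi_2,\ \bar\phi_2$ & $k\log k$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:rad}}

We regard the maximizing $u$ as a random vector $U=U(\sigma)$ and reveal it gradually, at the scales
$\theta_j=16^{-j}$. Bounding each scale separately would lose a factor that grows with the number of
scales. Instead we charge all scales to a single martingale, whose total variance is at most one.

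Partitions below are partitions of the cube $\{-1,1\}^m$, and $\Ent$ is Shannon entropy. We identify
a partition with the random variable that names the cell of $\sigma$.

\begin{lemma}\label{lem:dec}
Let $U=U(\sigma)\in\R^d$ with $\|U\|\le1$. For $j\ge0$ let $\chi_j(\sigma)$ be a label with at most
$\exp(8^{j+1})$ values. There are successively finer partitions $\cA_0,\cA_1,\dots$ such that
$\chi_j$ is constant on the cells of $\cA_j$ and, with $M_j=\E[U\mid\cA_j]$ and
$\Sigma_j=\mathrm{Cov}(U\mid\cA_j)$,
\begin{enumerate}
\item[(i)] $\Pr\big(|\ip{U-M_j}z|\ge a\mid\cA_j\big)\le6e^{-a^2/\theta_j}$ for all $z\in\BB$ and
$a>0$;
\item[(ii)] $\sum_j\theta_j\Ent(\cA_j)\lesssim1$;
\item[(iii)] $\sum_j\theta_j^{-1}\E\tr\Sigma_j^2\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA_{-1}$ be trivial. To build $\cA_j$, first refine $\cA_{j-1}$ by $\chi_j$. Then repeat the
following step as long as possible. Find a cell $A$, a vector $z\in\BB$ and $a>0$ such that
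\[
p=\Pr\big(\ip{U-\E[U\mid A]}z\ge a\mid A\big)>e^{1-a^2/\theta_j},
\]
and split $A$ into this event and its complement. The variable is centered on $A$, so $0<p<1$. The
cube is finite, so the process stops. At that point (i) holds, by considering $z$ and $-z$.

A split raises $\E\|\E[U\mid\text{partition}]\|^2$ by at least $\Pr(A)pa^2$. It raises the entropy by
at most $\Pr(A)\,p\log(e/p)\le\Pr(A)pa^2/\theta_j$. Put $d_j=\E\|M_j\|^2-\E\|M_{j-1}\|^2\ge0$. Then
$\sum_jd_j\le1$ and
\[
\Ent(\cA_j)-\Ent(\cA_{j-1})\le8^{j+1}+d_j/\theta_j.
\]
Hence $\sum_j\theta_j\Ent(\cA_j)\le\frac{16}{15}\sum_l(8\cdot2^{-l}+d_l)$, which proves (ii).

Integrating (i) gives $\Sigma_l\preceq6\theta_lI$. For $l>j$, the law of total covariance yields
\[
\Sigma_j\preceq6\theta_lI+\E\big[(M_l-M_j)(M_l-M_j)^\top\mid\cA_j\big].
\]
Take the trace on the span of the eigenvectors of $\Sigma_j$ with eigenvalue above $6\theta_l$. This
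gives $\E\tr(\Sigma_j-6\theta_lI)_+\le d_{j+1}+\dots+d_l$. Each eigenvalue
$\lambda\in[0,6\theta_j]$ of $\Sigma_j$ satisfies
\[
\lambda^2=2\int_0^{6\theta_j}(\lambda-v)_+\,dv\le12\sum_{l>j}\theta_{l-1}(\lambda-6\theta_l)_+.
\]
Therefore $\theta_j^{-1}\E\tr\Sigma_j^2\le12\sum_{q\ge1}16^{1-q}(d_{j+1}+\dots+d_{j+q})$. The sum
over $j$ is at most $12\sum_{q\ge1}q\,16^{1-q}<14$.
\end{proof}

In a fixed direction, $M_j$ has squared error $O(\theta_j)$. We need these errors, divided by
$\theta_j$, to have a bounded \emph{sum}. For this we add noisy observations in the directions whose
variance has been large.

\begin{lemma}\label{lem:est}
In the setting of Lemma~\ref{lem:dec} there are random vectors $Y_j$ and $V_j$, on an enlarged
probability space, such that $V_j$ is a function of $\cG_j=(\cA_j,Y_0,\dots,Y_j)$ and, for all
$z\in\BB$,
\begin{enumerate}
\item[(a)] $\E[\ip{U-V_j}z^4\mid\cA_j]\lesssim\theta_j^2$;
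\item[(b)] $\sum_j\theta_j^{-1}\E[\ip{U-V_j}z^2\mid\cA_j]\le2$ at every point of the cube;
\item[(c)] $\sum_j\theta_jI(\sigma;\cG_j)\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_{-1}=0$, $R_j=2R_{j-1}+\Sigma_j/\theta_j$ and $W_j=(I+R_j)^{-1}$. These matrices are constant
on the cells of $\cA_j$. Let $G_0,G_1,\dots$ be independent standard Gaussian vectors, independent of
$\sigma$. Define
\[
Y_j=R_j^{1/2}(U-M_j)+\sqrt{\theta_j}\,G_j,\qquad V_j=M_j+W_jR_j^{1/2}Y_j.
\]
Then
\[
U-V_j=W_j(U-M_j)-\sqrt{\theta_j}\,W_jR_j^{1/2}G_j.
\]
Both $W_j$ and $W_jR_j^{1/2}$ have norm at most one, so (a) follows from (i).

Let $\Delta_j=R_j-R_{j-1}=R_{j-1}+\Sigma_j/\theta_j$. Given $\cA_j$, the second moment matrix of
$U-V_j$ is $W_j(\Sigma_j+\theta_jR_j)W_j=2\theta_jW_j\Delta_jW_j$. Two applications of the resolvent
identity give
\[
W_{j-1}-W_j=W_j\Delta_jW_j+W_j\Delta_jW_{j-1}\Delta_jW_j\succeq W_j\Delta_jW_j.
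\]
The left side telescopes and $W_{-1}=I$. This proves (b).

For (c), compare the law of $\cG_j$ given $\sigma$ with the product of the law of $\cA_j$ and the
laws $N(0,\theta_lI)$ for $l\le j$. We obtain
\begin{equation}\label{eq:Ij}
I(\sigma;\cG_j)\le\Ent(\cA_j)+\sum_{l\le j}\frac{\E\|R_l^{1/2}(U-M_l)\|^2}{2\theta_l}
=\Ent(\cA_j)+\sum_{l\le j}\frac{\E\tr(R_l\Sigma_l)}{2\theta_l}.
\end{equation}
Let $b_l=\theta_l^{-1}\E\tr\Sigma_l^2$. Since $R_l=\sum_{q\le l}2^{l-q}\Sigma_q/\theta_q$, the
Cauchy--Schwarz inequality gives
\[
\E\tr(R_l\Sigma_l)\le\sum_{q\le l}2^{l-q}\sqrt{\theta_l/\theta_q}\,\sqrt{b_qb_l}
=\sum_{q\le l}2^{-(l-q)}\sqrt{b_qb_l}.
\]
Thus $\sum_l\E\tr(R_l\Sigma_l)\le2\sum_lb_l\lesssim1$ by (iii). Multiply \eqref{eq:Ij} by $\theta_j$,
sum over $j$, and use (ii).
\end{proof}

The next lemma turns an estimate of a real variable $T$ into an estimate of $f(T)$.

\begin{lemma}\label{lem:scalar}
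Let $f$ be gentle and $\theta>0$. Let $T,T'$ be real random variables such that
$\E(T-T')^4\lesssim\theta^2$ and, for some $\mu\in\R$, $\Pr(|T-\mu|\ge a)\le6e^{-a^2/\theta}$ for all
$a>0$. Then for one of the two choices $g=f$ and $g=0$,
\[
\E\big(f(T)-g(T')\big)^2\lesssim\E f(T)\cdot\E(T-T')^2+\E\min(f(T),\theta)^2.
\]
\end{lemma}

\begin{proof}
Let $t_0$ minimize $f$ on $[\mu-2\sqrt\theta,\mu+2\sqrt\theta]$, and let $b=f(t_0)$. The variable $T$
lies in this interval with probability at least $1-6e^{-4}>\frac12$. Hence
\begin{equation}\label{eq:b}
b\le2\E f(T),\qquad\min(b,\theta)^2\le2\E\min(f(T),\theta)^2.
\end{equation}
Put $\alpha=|T-t_0|$ and $\beta=|T-T'|$. Since $\alpha^2\le2(T-\mu)^2+8\theta$, the tail bound gives
$\E e^{\alpha^2/(4\theta)}\le7e^2$. In particular $\E\alpha^4\lesssim\theta^2$.

If $b\ge\theta$, take $g=f$. By (A),
\[
|f(T)-f(T')|\le\beta\big(2\sqrt{f(T)}+\beta\big)\le\beta\big(2\sqrt b+2\alpha+\beta\big).
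\]
The second moment of the right side is $\lesssim b\,\E\beta^2+\theta^2$, and \eqref{eq:b} finishes
this case.

If $b<\theta$, take $g=0$. Where $f(T)\le8\theta$ we have $f(T)^2\le64\min(f(T),\theta)^2$. Where
$f(T)>8\theta$, condition (B) gives $f(T)^2\le16b^2e^{\alpha^2/(4\theta)}$. The last expression has
expectation $\lesssim b^2$, and \eqref{eq:b} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The cube is finite, so we may assume that $\cT$ is finite and that all vectors lie in some $\R^d$.
For each $\sigma$ choose a maximizer $a=(f_i(\ip U{z_i}))_i$ and a sign $\tau$ with
$|\ip\sigma a|=\tau\ip\sigma a$. Then $a$, $f$, $U$ and $\tau$ are functions of $\sigma$. Let
$\chi_j$ record $\tau$ and the part of $\cK$ at level $j$ that contains $f$. Apply
Lemmas~\ref{lem:dec} and~\ref{lem:est}.

On a cell of $\cA_j$, let $f_{ij}$ be the pointwise minimum of the finitely many functions $f_i$ that
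occur on that cell. A minimum of gentle functions is gentle; for (B), use that $v\mapsto ve^{-h^2/v}$
is increasing. Put $a_{ij}=f_{ij}(\ip U{z_i})$. Then $0\le\sqrt{a_i}-\sqrt{a_{ij}}\le8^{-j}$, so
$(a_i-a_{ij})^2/\theta_j\le4^{1-j}a_i$.

Apply Lemma~\ref{lem:scalar} conditionally on each cell, to $f_{ij}$, $T=\ip U{z_i}$ and
$T'=\ip{V_j}{z_i}$. It gives a function $\hat a_{ij}$ of $\cG_j$, with values in $[0,1]$, such that
\[
\E(a_{ij}-\hat a_{ij})^2\lesssim\E[a_iv_{ij}]+\E\min(a_i,\theta_j)^2,
\qquad v_{ij}=\E[\ip{U-V_j}{z_i}^2\mid\cA_j].
\]
Here we used that $a_{ij}\le a_i$ and that $v_{ij}$ is constant on cells. Pointwise,
$\sum_jv_{ij}/\theta_j\le2$ by Lemma~\ref{lem:est}(b), and
$\sum_j\min(a_i,\theta_j)^2/\theta_j\le3a_i$ by summing two geometric series.

Let $\hat a^{(j)}=(\hat a_{ij})_i$, $\hat a^{(-1)}=0$ and $e_j=\E\|a-\hat a^{(j)}\|^2$. As $a_i\le1$,
we have $e_{-1}\le\E\|a\|_1$. Together with the preceding bounds this gives
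\[
\sum_{j\ge-1}e_j/\theta_j\lesssim\E\|a\|_1.
\]
In particular $e_j\to0$. The vector $\tau(\hat a^{(j)}-\hat a^{(j-1)})$ is a function of $\cG_j$. By
\eqref{eq:info}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:est}(c),
\begin{align*}
\E|\ip\sigma a|
&=\sum_{j\ge0}\E\ip\sigma{\tau(\hat a^{(j)}-\hat a^{(j-1)})}
\le\sum_{j\ge0}\sqrt{2I(\sigma;\cG_j)}\,\big(\sqrt{e_j}+\sqrt{e_{j-1}}\big)\\
&\lesssim\Big(\sum_{j\ge0}\theta_jI(\sigma;\cG_j)\Big)^{1/2}
\Big(\sum_{j\ge-1}e_j/\theta_j\Big)^{1/2}
\lesssim\big(\E\|a\|_1\big)^{1/2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:unbounded}}

\begin{lemma}\label{lem:diag}
The diagonal family is thin.
\end{lemma}

\begin{proof}
Let $\alpha=8^{-j}$. Record $\lfloor2\sqrt f/\alpha\rfloor$ on the grid of spacing $\alpha/2$ in
$[-1,1]$. By (A), consecutive entries differ by at most one. So there are at most
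$(2/\alpha+1)3^{4/\alpha}\le e^{7/\alpha}$ records. If $f$ and $f'$ have the same record, then
$|\sqrt f-\sqrt{f'}|$ is at most $\alpha/2$ on the grid and at most $\alpha$ everywhere.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $Q$ be a probability measure on $\cX$, let $z\colon\cX\to\BB$ be measurable, and let $\cK$ be a
thin set of tuples $f_x(t)$ that are measurable in $(x,t)$. Let $K,S\ge1$ and $0<\gamma\le1$.
Consider all functions $\psi(x)=f_x(\ip u{z(x)})$, with $f\in\cK$ and $u\in\BB$, that satisfy
$Q\psi\le1/K$ and $\psi\le S/K$. If $m\ge C\gamma^{-2}(K+S\log\frac1\delta)$, then with probability
at least $1-\delta$ all of them satisfy $|Q_m\psi-Q\psi|\le\gamma/K$.
\end{lemma}

\begin{proof}
The class is separable in the supremum norm, so we may treat it as countable. Let
$\Xi=\sup_\psi|Q_m\psi-Q\psi|$. Every $\psi$ has $\sum_i\psi(x_i)\le m(1/K+\Xi)$. Symmetrization,
Theorem~\ref{thm:rad} and Jensen's inequality give $\E\Xi\lesssim\sqrt{(1/K+\E\Xi)/m}$. Hence
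$K\E\Xi\lesssim\sqrt{K/m}+K/m$. Now use \eqref{eq:tal} with $b=S/K$ and $v=S/K^2$. With probability
at least $1-\delta$ we get $K\Xi\lesssim\sqrt\zeta+\zeta$, where
$\zeta=(K+S\log\frac1\delta)/m\le\gamma^2/C$.
\end{proof}

Next we show that, at each scale, the loss is close to a multiple of a gentle function. Put
\[
y_0=\inf_{v\in\R}\big(\Phi(v)+v^2\big).
\]

\begin{lemma}\label{lem:env}
Let $0<\gamma\le1$, $\max(\Lambda_\gamma,S)\le K<\infty$ and $r>\sqrt{y_0}$. On $[-1,1]$ define
\[
g_r(t)=2+\frac{\Phi(rt)}{r^2},\qquad
f_r(s)=\frac1{3K}\inf_{|t|\le1}\big(\sqrt{g_r(t)}+\sqrt K\,|s-t|\big)^2,
\]
and extend $f_r$ to $\R$ by its values at $\pm1$. Then $f_r$ is gentle, $2\le3Kf_r\le3S$, and
$3Kf_r\le g_r\le(1+\gamma)\,3Kf_r$ on $[-1,1]$.
\end{lemma}

\begin{proof}
We drop the subscript $r$. Let $s,t\in[-1,1]$ with $g(s)>g(t)$. Since $2r^2\ge(rs)^2+(rt)^2$, we have
$g(s)/g(t)\le\rho(rs,rt)\le S$. Some $v$ has $\Phi(v)+v^2<r^2$, and then $|v/r|\le1$ and
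$g(v/r)\le3$. So $2\le g\le3S$. Also $g(s)-g(t)=n(rs,rt)(s-t)^2$. Therefore
\begin{equation}\label{eq:jeff}
g(s)\ge(1+\gamma)g(t)\quad\Longrightarrow\quad
\big(g(s)-g(t)\big)\log\frac{g(s)}{g(t)}\le K(s-t)^2.
\end{equation}
For $a>b>0$ we have $(a-b)\log(a/b)\ge(a-b)^2/a\ge(\sqrt a-\sqrt b)^2$. So, whether or not the
premise of \eqref{eq:jeff} holds, $\sqrt{g(t)}+\sqrt K|s-t|\ge\sqrt{g(s)/(1+\gamma)}$. This proves
$g\le(1+\gamma)3Kf$. The choice $t=s$ proves $3Kf\le g$, and $g\ge2$ gives $3Kf\ge2$. In particular
$0<f\le1$.

Condition (A) holds because $\sqrt f$ is an infimum of $1$-Lipschitz functions. It suffices to check
(B) on $[-1,1]$. We have $f(s)/f(t)\le2g(s)/g(t)$, which settles the case $g(s)\le2g(t)$. Otherwise
\eqref{eq:jeff} gives $\log(g(s)/g(t))\le2K(s-t)^2/g(s)\le(s-t)^2/f(s)$, and (B) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:unbounded}]
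Put $\gamma=\eps/40$ and $K=\Lambda_\gamma+S$, which we may assume finite. We use the notation of
Theorem~\ref{thm:unbounded} in both cases. We have $1\le Z\le2$, and if $P$ is supported on $\BB$
then $\omega=Z=1$ and $Q=P$. Let $z(x)=x/\sqrt{\omega(x)}\in\BB$ and
\[
F(w)=\int\Phi(\ip xw)\,dP+\|w\|^2,
\]
which is $k$ times the objective. It is finite because $\Phi(v)\le S(\Phi(0)+v^2)$. It is at least
$y_0$ because $\int\ip xw^2dP\le\|w\|^2$. If $F(w)=0$, then $w=0$ and the loss vanishes at every
point, so there is nothing to prove.

Otherwise let $y$ be the integer power of two with $F(w)<y\le2F(w)$. Put $u=w/\sqrt y\in\BB$ and
$r(x)=\sqrt{y\,\omega(x)}>\sqrt{y_0}$. Define
\[
\psi_w(x)=f_{r(x)}(\ip u{z(x)}),\qquad
\Psi_w(x)=g_{r(x)}(\ip u{z(x)})=2+\frac{\Phi(\ip xw)}{y\,\omega(x)}.
\]
Then $Q\Psi_w\le3$, so $Q\psi_w\le1/K$ and $\psi_w\le S/K$ by Lemma~\ref{lem:env}. We claim that the
sample is an $\eps$-coreset provided that
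\begin{equation}\label{eq:good}
|Q_m\psi_w-Q\psi_w|\le\gamma/K\ \text{ for all such }w,\qquad\text{and}\qquad
|Q_m(Z/\omega)-1|\le4\gamma.
\end{equation}
Indeed, $0\le\Psi_w-3K\psi_w\le3K\gamma\psi_w$, so the means of this difference under $Q$ and $Q_m$
both lie in $[0,6\gamma]$. Thus $|Q_m\Psi_w-Q\Psi_w|\le9\gamma$. The error of the weighted sample on
$\int\Phi(\ip xw)dP$ equals $Zy\,|Q_m\Psi_w-Q\Psi_w|\le36\gamma F(w)$. Its error on $\|w\|^2$ is at
most $4\gamma F(w)$. This proves the claim.

\emph{Bounded data.} The second condition in \eqref{eq:good} is trivial. As $r(x)$ does not depend on
$x$, the first follows from Lemma~\ref{lem:dev} for the diagonal family. The event in that lemma
depends on the loss only through the numbers $K$ and $S$. This proves Theorem~\ref{thm:main}(a).

\emph{Unbounded data.} Since $0<Z/\omega\le2$, Hoeffding's inequality gives the second condition with
probability at least $1-\delta/2$. For each $v$, either $\phi(v)\ge\phi(0)/2$ or $L|v|\ge\phi(0)/2$.
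Hence
\[
y_0\ge\frac{\Phi(0)}{4(1+\kappa)}.
\]
Put $y_1=\Phi(0)+(kL)^2=\Phi(0)(1+\kappa)$. Each power of two $y>y_0$ determines one tuple
$(f_{r(x)})_x$, which is continuous in $(x,t)$. There are $O(1+\log(1+\kappa))$ such $y$ below $y_1$,
and each of these tuples forms a thin set.

The tuples with $y\ge y_1$ together form one more thin set. To see this, let $y\ge64^jy_1$. Then
$g_{r(x)}\le2+\Phi(0)/y+kL/\sqrt y\le2+2\cdot8^{-j}$. So all values of $\sqrt{f_{r(x)}}$ lie in the
interval of length $8^{-j}$ starting at $\sqrt{2/(3K)}$. These tuples form one part, and only $6j$
other values of $y\ge y_1$ remain.

We thus have $N\lesssim1+\log(1+\kappa)$ thin sets. Apply Lemma~\ref{lem:dev} to each with failure
probability $\delta/(2N)$. The assumed $m$ suffices, because
$S\log N\le S\log S+N\le4\Lambda_\gamma+2+N$ by \eqref{eq:basic}.

Finally, every pair has $D\le kLh\le kL\sqrt{2B}$ and $B\ge y_0$. Hence
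\[
n\log\rho\le\frac{D^2}{h^2B}\le\frac{(kL)^2}{y_0}\le4\kappa(1+\kappa),\qquad
\rho\le1+kL\sqrt{2/y_0}\lesssim1+\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any} and Theorem~\ref{thm:main}(b)}

One family of instances serves for all losses. Let $e_0,\dots,e_N$ be the standard basis of
$\R^{N+1}$, and let $P_N$ be uniform on the unit vectors $x_i=(e_0+e_i)/\sqrt2$, $1\le i\le N$.

\begin{lemma}\label{lem:hard}
If weights $\nu_1,\dots,\nu_N$ form an $\eps$-coreset for $P_N$, then for every pair and every
$A\subseteq\{1,\dots,N\}$,
\[
\Big|\nu(A)-\frac{|A|}N\Big|\le4\eps\Big(\frac1{\rho-1}+\frac{|A|}n+\frac{|A|}{2N}\Big).
\]
\end{lemma}

\begin{proof}
A non-zero $w$ orthogonal to all $x_i$ shows that $|\sum_i\nu_i-1|\le\eps$. Now take
$w=\sqrt2\,\big(te_0+(s-t)\sum_{i\in A}e_i\big)$. Then $\ip{x_i}w$ equals $s$ for $i\in A$ and $t$
otherwise. With $b=\Phi(t)+\|w\|^2\le2B+2|A|h^2$, we have $F(w)=b+D|A|/N$, while the coreset reports
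$b\sum_i\nu_i+D\nu(A)$. Hence $D\,\big|\nu(A)-|A|/N\big|\le2\eps F(w)$. Divide by $D$.
\end{proof}

In \cite{AMOP26} the regularizer is added exactly and is not reweighted. The lemma holds under that
convention too: subtract the error for $A=\emptyset$ from the error for $A$.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Put $\beta=1-1/\rho\ge64\eps$ and $l=\lfloor\beta/(64\eps)\rfloor\ge\beta/(128\eps)$. Walk from $t$
to $s$ in $l$ equal steps. Let $t'\to s'$ be the first step on which $\Phi$ rises by at least $D/l$.
Then $\Phi(t')\le\Phi(s)$ and $s'^2+t'^2\le2(s^2+t^2)$. So the pair $(s',t')$ has $B'\le2\rho B$, and
\[
\rho'-1\ge\frac D{2l\rho B}=\frac\beta{2l}\ge32\eps,\qquad n'\ge l\,n.
\]
Let $N=\lfloor n'/(8\eps)\rfloor$, which is at least $2$ by \eqref{eq:basic}. Suppose a coreset for
$P_N$ omits a set $A$ of at least $N/2$ points. Apply Lemma~\ref{lem:hard} to $(s',t')$ and divide by
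$|A|/N$. This gives
\[
1\le\frac{8\eps}{\rho'-1}+\frac{4\eps N}{n'}+2\eps\le\frac14+\frac12+2\eps,
\]
a contradiction. So every coreset has at least $(N+1)/2\ge n'/(16\eps)\ge n\beta/(2048\eps^2)$
points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $m$ samples suffice for every $P_N$, each time for some sampling probabilities
$p_1,\dots,p_N$. Let $m_i$ count the draws of $x_i$, and put $\lambda=64\eps$. Call $i$
\emph{deficient} if $m_i\le(1-\lambda)mp_i$. A deficient index has total weight
$\nu_i\le(1-\lambda)/N$, also when $p_i=0$.

\emph{The term $\Lambda_{128\eps}$.} Fix a pair with $\rho\ge1+128\eps$, and let $\rho_0$ be a large
absolute constant. If $\rho\le\rho_0$, then $\log\rho\lesssim1-1/\rho$, and Theorem~\ref{thm:any}
gives $m\gtrsim n\log\rho/\eps^2$.

Let $\rho>\rho_0$. Put $N=\lfloor n\rfloor\ge(\rho-1)/3\ge4$ and
$q=\lceil N/(\rho-1)\rceil\le4N/(\rho-1)$. For $|A|=q$, the right side in Lemma~\ref{lem:hard} is at
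most $10\eps q/N$. So a coreset has fewer than $q$ deficient indices.

Assume that $m\le N\log\rho/(36\lambda^2)$. At least $N/2$ indices have $p_i\le2/N$. By
\eqref{eq:rev}, each of them is deficient with probability at least $e^{-27}\rho^{-1/2}$. If $\rho_0$
is large enough, the number $J$ of deficient indices therefore has $\E J\ge20q$. Given $m_i$, any
other count is binomial with $m-m_i$ trials, so it is stochastically decreasing in $m_i$. Hence the
events of being deficient have non-positive covariances, and $\mathrm{Var}\,J\le\E J$. Chebyshev's
inequality gives $\Pr(J<q)\le4/\E J\le\frac15<1-\delta$, a contradiction. So again
$m\gtrsim n\log\rho/\eps^2$. Taking the supremum over pairs gives $m\gtrsim\Lambda_{128\eps}/\eps^2$.

\emph{The term $S\log\frac1\delta$.} Fix a pair with $\rho\ge\frac32$, and put $N=\lceil\rho\rceil$,
so that $2\le N\le5(\rho-1)$. By Lemma~\ref{lem:hard} and \eqref{eq:basic}, a coreset has
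$|\nu_i-1/N|\le62\eps/N$ for all $i$. It therefore has no deficient index. Some $i$ has $p_i\le1/N$,
so \eqref{eq:rev} gives $\delta\ge\exp(-27-9\lambda^2m/\rho)$. Letting $\rho\to S$, we obtain
$m\gtrsim\eps^{-2}S\log\frac1\delta$ when $\delta\le e^{-54}$. For larger $\delta$, this follows from
the first part, since $\Lambda_{128\eps}\ge\Lambda_{1/2}\gtrsim S$ by \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}

We have $\Lambda_\gamma\uparrow\Lambda$ as $\gamma\downarrow0$, which gives the first claim. For
convex $\phi$ it suffices to show $\Lambda\lesssim\Lambda_{1/2}$. Take a pair with $\rho<\frac32$,
and let $v=D/h$. Then $n\log\rho\le v^2/B$. If $v^2\le9B$, we are done because
$\Lambda_{1/2}\gtrsim1$ by \eqref{eq:basic}.

Otherwise move $s$ away from $t$ to a point $s'$ with $\Phi(s')-\Phi(t)=3B$. By convexity such a
point exists and $h'=|s'-t|\le3B/v<\sqrt B$. The pair $(s',t)$ has
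$B'\le\Phi(t)+3t^2+2h'^2\le5B$. Thus $\rho'\ge\frac85$ and $n'\ge v^2/(3B)$, so
$\Lambda_{1/2}\gtrsim v^2/B$.\qed

\subsection{Proof of the entries of Table~\ref{tab:par}}

Each lower bound below uses a pair with $\rho\ge\frac32$, so it holds for all $\gamma\le\frac12$.

\paragraph{Logistic and sigmoid.}
Both losses satisfy $|\phi'|\le\min(1,\phi)$. Hence $n\le k/h$ and
$\log\rho\le\log(\phi(s)/\phi(t))\le h$, so $\Lambda\le k$. The pair $(0,2)$ has $n\asymp k$, and its
$\rho$ tends to $\phi(0)/\phi(2)>4$ as $k\to\infty$. So $\Gamma_{1/2}\gtrsim k$.

The pair $(-\log k,\log k)$ has $B\le1+2\log^2k$. It gives $S\gtrsim k/\log k$ for the logistic loss
and $S\gtrsim k/\log^2k$ for the sigmoid. For the logistic loss, \eqref{eq:basic} gives
$S\log S\le4k$, which is the matching upper bound. For the sigmoid, $D\le k$, and comparing $t$ with
$\frac12\log k$ shows $B\ge\min\big(\frac14\log^2k,\ k/(1+\sqrt k)\big)$.

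\paragraph{Powers of the hinge.}
Let $\phi$ be $\phi_p$ or $\bar\phi_p$, and let $k\ge1$. The function $\phi^{1/p}$ is $1$-Lipschitz
and $\phi(s)\le2(1+s^2)$. Comparing $t$ with $\frac12$ shows $B\ge\frac14$. As also $B\ge s^2$, we
get $S\le1+10k$. The pair $(0,1)$ has $n=k$ and $\rho=1+k$. So $S\asymp k$.

For $p=2$, this pair gives $\Gamma_{1/2}\gtrsim k$ and $\Lambda_{1/2}\ge k\log k$. Conversely, every
pair has $D^2\le4kh^2\Phi(s)$, so $n(1-1/\rho)=D^2/(h^2(B+D))\le4k$. Then $\Lambda\lesssim k\log k$
by \eqref{eq:gap}.

For $p<2$, the pair $(1-k^{-1/p},1)$ has $D=1$, $B\le2$ and $n=k^{2/p}$. So
$\Gamma_{1/2}\gtrsim k^{2/p}$. For the upper bound, take any pair and put $v=\phi(t)^{1/p}$. Then
$D\le k((v+h)^p-v^p)$ and $B\ge kv^p$. If $h\le v$, then $D\le4kv^{p-1}h$ and
\[
n\log\rho\le\frac{D^2}{h^2B}\le16k^{2/p}\frac{(kv^p)^{2-2/p}}B\le16k^{2/p}B^{1-2/p}\le64k^{2/p}.
\]
If $h>v$, put $\zeta=kh^p$. Then $D\le4\zeta$, so
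$n\log\rho\le4k^{2/p}\zeta^{1-2/p}\log(1+16\zeta)$. The function $\zeta^{1-2/p}\log(1+16\zeta)$ is
bounded on $(0,\infty)$ when $1\le p<2$.\qed

\section{Conclusion}

For every loss, the size of no dimensional sampling coresets reduces to a maximization over two real
variables. For non-convex losses at a fixed $\eps$, the upper and lower bounds evaluate
$\Lambda_\gamma$ at values of $\gamma$ that differ by a constant factor. We have not optimized the
constants.

One gap remains for coresets that are not built by independent sampling. Our bounds place their
optimal size between $c\,\Gamma_{128\eps}/\eps^2$ and $C\Lambda_{\eps/40}/\eps^2$ when $S\ge2$. For
the squared hinge, sampling needs order $k\log k/\eps^2$ points, and we do not know whether another
construction achieves $k/\eps^2$.

\appendix
\section{Related Works}

The closest works are \cite{AP24}, which introduced the Rademacher approach to these coresets, and
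\cite{AMOP26}. Sampling by squared norm and slicing the models by objective value, both used for
Theorem~\ref{thm:unbounded}, appear in \cite{AMOP26}. That paper also treats the regularizers
$\|w\|_2$ and $\|w\|_1$, and its quadratic bound needs only a first moment. We do not address those
settings. Earlier lower bounds for regularized coresets are in \cite{SPMIC20,MMR21}.

For smooth non-negative losses, Srebro, Sridharan and Tewari \cite{SST10} bound the Rademacher
complexity in terms of the total loss. Their bound holds for general predictor classes and carries
logarithmic factors that cost $\log^3m$ in the sample size. Losses with a Lipschitz square root are
studied in \cite{ZDKS23}. For the margin loss of halfspaces, Larsen and Schalburg \cite{LS25} found
the exact generalization bound, including its logarithms. The localization step in
Lemma~\ref{lem:dev} is standard \cite{BBM05}.

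Several ideas in the proof of Theorem~\ref{thm:rad} have precedents. Chaining with mutual information
is due to Asadi, Abbe and Verd\'u \cite{AAV18}. Paying for all scales from one squared norm is the
idea behind Talagrand's ellipsoid theorem \cite{Tal14}. Eldan \cite{Eld20} decomposes a measure into
pieces of small covariance at a small cost in entropy. Wang \cite{Wan26} decomposes a law along
failed one-dimensional tail tests, as Lemma~\ref{lem:dec} does at each scale. What we add is the
summability over scales in Lemmas~\ref{lem:dec} and~\ref{lem:est}, and its combination with
condition (B).

\end{document}
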